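# Near-linear exact simulation and a fast cluster algorithm for Widom–Rowlinson and continuum random-cluster models at high activity

Claude

*Autonomous unpublished manuscript*

Häggström, van Lieshout and Møller gave an exact simulation algorithm for the two-type Widom–Rowlinson mixture and proved that it terminates almost surely. We give an exact algorithm whose expected cost is linear in the volume, up to a logarithm, whenever the largest activity exceeds a threshold that does not depend on the volume. The dimension is at least two, and the window is a torus or a bi-Lipschitz image of a cube. The result holds on the line of phase coexistence above this threshold, where we show that the earlier algorithm takes time exponential in the surface area. No monotonicity is needed, so the result also covers any number of types and every continuum random-cluster model. For the same windows and activities, we prove that the Swendsen–Wang type algorithm has polylogarithmic relaxation time.

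*Keywords:* area-interaction process; continuum random-cluster model; coupling from the past; exact simulation; Gibbs sampling; phase transition; relaxation time; Swendsen–Wang algorithm; Widom–Rowlinson mixture model

## 1. Introduction

In the mixture model of Widom and Rowlinson (1970), two Poisson processes with rates $\beta_1,\beta_2$ are conditioned to stay a fixed distance apart. Each component is an attractive area-interaction process (Baddeley and van Lieshout 1995), and for $\beta_1=\beta_2$ the superposition is a continuum random-cluster model. In dimension $d\ge2$, two phases coexist when the rates are equal and large (Ruelle 1971; Chayes *et al.* 1995; Georgii and Häggström 1996). At large rates, coexistence occurs only on this line (Dereudre and Houdebert 2018).

Häggström, van Lieshout and Møller (1999), henceforth HLM, applied coupling from the past (Propp and Wilson 1996) to a monotone two-component Gibbs sampler for the mixture. Their Theorem 3 states that the algorithm terminates almost surely with the correct distribution. They observed that it slows down sharply near the phase transition, and their last section raises two problems. The first is to overcome this by simulating the continuum random-cluster model exactly, although that model lacks the monotonicity of its lattice counterpart. The second is to justify their belief that a Swendsen–Wang type algorithm, also found by Chayes and Machta (1998), is much faster than the Gibbs sampler at high activity.

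Exact algorithms are now available for very general point processes (Kendall and Møller 2000), but the known efficiency guarantees require weak dependence. They include those of Ferrari *et al.* (2002), Huber (2012) and Moka and Kroese (2020). Anand *et al.* (2023) obtain near-linear cost for repulsive pair interactions under strong spatial mixing, a property that fails at coexistence. See Göbel *et al.* (2026) for recent work on the uniqueness regime. For discrete attractive systems with no mixing assumption, Liu and Yin (2026) give an approximate sampler of subexponential cost.

More is known for lattice models at low temperature. Exact algorithms were given by Ferrari *et al.* (2002), De Santis and Maffei (2013) and Blanca *et al.* (2024). Approximate sampling and cluster dynamics were studied by Martinelli (1992), Borgs *et al.* (2019), Gheissari and Sinclair (2022) and Blanca and Gheissari (2023). These are the closest precedents for our results. We know of no earlier near-linear exact algorithm for the continuum mixture at coexistence.

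In this paper we solve both problems of HLM at high activity. Take the interaction radius to be 1. Let the window be a torus of side $L\ge1$, or a bi-Lipschitz image of a cube of that side, in dimension $d\ge2$. For the $k$-type mixture with largest rate $\beta\ge C_0\log(2k)$, we obtain an exact sample at expected cost at most
$$(2k)^C L^d(\beta+\log L).$$
The constants depend only on $d$ and the bi-Lipschitz constant, and the other rates are arbitrary. The sample itself has of order $\beta L^d$ points. By contrast, for two equal and large rates, the algorithm of HLM needs $\exp(c\beta L^{d-1})$ sweeps. Our results do not reach the critical point and do not cover arbitrary Borel windows. We have not tried to make the constants practical.

The paper is organized as follows. Section 2 introduces a class of models with bounded cluster weights, which contains all the models just mentioned. In Section 3 we give a cluster that fills most of the window a constant weight, and show that a cellwise Gibbs sampler then has only local dependence, with high probability. Section 4 contains the exact algorithm and the lower bound for the algorithm of HLM. Section 5 treats the Swendsen–Wang type algorithm.

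Several of our tools are borrowed. The division into cells follows Georgii and Häggström (1996). Events that force an outcome for all initial states underlie bounding chains (Huber 2004). Dependence is traced backwards in time as in Häggström and Steif (2000) and Ferrari *et al.* (2002).

## 2. Models with bounded cluster weights

Let $\mathbf x$ be a finite configuration in a window $A$. Write $n(\mathbf x)$ for its number of points, and $U_{\mathbf x}$ for the union of the closed unit balls around them. Two points are *linked* if their distance is at most 1. The connected components are called *clusters*, and $\mathcal C(\mathbf x)$ is the set of clusters. Other interaction radii are obtained by scaling.

We consider the distribution $\mu$ whose density with respect to the unit-rate Poisson process is
$$f(\mathbf x)\propto\beta^{n(\mathbf x)}\prod_{\mathbf y\in\mathcal C(\mathbf x)}\varphi(\mathbf y),\qquad q^{-1}\le\varphi\le q. \tag{2.1}$$
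Here $q\ge1$, and $\varphi$ is any measurable function satisfying these bounds. Such models are nearest-neighbour Markov point processes in the sense of Baddeley and Møller (1989). The continuum random-cluster model with parameter $\gamma>0$ has $\varphi\equiv1/\gamma$ and $q=\max(\gamma,1/\gamma)$.

The $k$-type mixture has density proportional to
$$\prod_{j=1}^k\beta_j^{n(\mathbf x_j)}\;\mathbf 1\{\text{no two points of different types are linked}\}. \tag{2.2}$$
Summing over the assignments of types shows that its superposition has density (2.1) with
$$\beta=\max_j\beta_j,\qquad \varphi(\mathbf y)=\sum_{j=1}^k(\beta_j/\beta)^{n(\mathbf y)},\qquad q=k. \tag{2.3}$$
Given the superposition, the clusters have independent types, and $\mathbf y$ has type $j$ with probability proportional to $\beta_j^{n(\mathbf y)}$. For $k=2$, the first component is the area-interaction process with density proportional to $\beta_1^{n(\mathbf x)}\exp(-\beta_2|A\cap U_{\mathbf x}|)$.

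Throughout, $d\ge2$, $K\ge1$ and $L\ge1$. We call $A$ a *$K$-regular window of size $L$* if $A=\psi([0,L)^d)$ for a map $\psi$ into $\mathbb R^d$ satisfying
$$K^{-1}\|u-v\|\le\|\psi(u)-\psi(v)\|\le K\|u-v\|.$$
We also include the torus $[0,L)^d$ with its geodesic distance, taking $\psi$ to be the identity. Up to null sets, all large dilates of a fixed convex body are regular with the same $K$. The letters $c,C,C_0$ denote positive constants depending only on $d$ and $K$, and $c,C$ may change from line to line.

Put $m=\lceil2K\sqrt d\,L\rceil\ge3$, $V=\{1,\dots,m\}^d$ and $M=m^d$. Divide $[0,L)^d$ into $M$ equal half-open cubes. Their images $Q_i$, $i\in V$, are called *cells*, and we identify a cell with its index. Let $|i-j|$ be the maximum-norm distance on $V$, and let $\delta(i,j)\le|i-j|$ be the same distance with coordinates taken modulo $m$.

The small cubes have side between $1/(3K\sqrt d)$ and $1/(2K\sqrt d)$. Hence, with $\rho=\lceil3K^2\sqrt d\rceil+1$ and $a=(3K^2\sqrt d)^{-d}$, the following hold.

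- **(C1)** If $|i-j|\le1$, every point of $Q_i$ is linked to every point of $Q_j$.
- **(C2)** If a point of $Q_i$ is linked to a point of $Q_j$, then $\delta(i,j)\le\rho$.
- **(C3)** $a\le|Q_i|\le1$ for every $i$.

By (C1), a cell meets at most one cluster. By (C2), at most $\kappa=(2\rho+1)^d$ clusters are therefore *near* $Q_i$, meaning that they have a point linked to some location in $Q_i$. A cluster is *giant* if it meets more than $M/2$ cells. A configuration has at most one giant cluster.

Cost is measured in the real-number model. Arithmetic, elementary functions, uniform random numbers, and obtaining the volume of a cell or a uniform point in it have unit cost. We assume that $\varphi(\mathbf y)$ can be evaluated at cost $Cq\,n(\mathbf y)$, as it can in the examples above.

## 3. A cellwise Gibbs sampler

The weight of a giant cluster may depend on all its points, as it does in (2.3) when the rates differ. To remove this dependence, put $\varphi^*(\mathbf y)=q$ if $\mathbf y$ is giant, and $\varphi^*(\mathbf y)=\varphi(\mathbf y)$ otherwise. Let $\mu^*$ be the model (2.1) with weights $\varphi^*$. Then $d\mu/d\mu^*$ is proportional to
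$$\xi(\mathbf x)=\begin{cases}\varphi(\mathbf y)/q,&\text{if }\mathbf x\text{ has a giant cluster }\mathbf y,\\ 1,&\text{otherwise,}\end{cases} \tag{3.1}$$
and $q^{-2}\le\xi\le1$.

Write $\mathbf x^S$ for $\mathbf x$ with the contents of the cells in $S\subseteq V$ removed, and put $\mathbf x^i=\mathbf x^{\{i\}}$. Let $\pi_i$ be the law of a Poisson process of rate $\beta$ on $Q_i$. Under $\mu^*$, the content of $Q_i$ given $\mathbf x^i$ has law proportional to $g(\mathbf y)\pi_i(d\mathbf y)$, where
$$g(\mathbf y)=\frac{W(\mathbf x^i\cup\mathbf y)}{W(\mathbf x^i)},\qquad W(\mathbf x)=\prod_{\mathbf z\in\mathcal C(\mathbf x)}\varphi^*(\mathbf z).$$
A non-empty $\mathbf y$ replaces at most $\kappa-1$ clusters by one cluster. Consequently,
$$G^{-1}\le g\le G,\qquad G=q^\kappa. \tag{3.2}$$

To update cell $i$, take independent proposals $\mathbf y_1,\mathbf y_2,\ldots$ from $\pi_i$ and independent uniform variables $u_1,u_2,\ldots$ on $[0,1]$. The new content is the first $\mathbf y_l$ with $u_l\le g(\mathbf y_l)/G$. This is rejection sampling from the conditional law, so it preserves $\mu^*$. A *sweep* updates every cell once, in a fixed but arbitrary order.

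Let $J$ be the first index with $u_J\le G^{-2}$. Whatever the current configuration, one of $\mathbf y_1,\dots,\mathbf y_J$ is selected, so only these proposals are generated. We say that the cell *fails* in this sweep if one of them is empty. Failure does not depend on the configuration, and a cell that does not fail is occupied after its update. Since $EJ=G^2$, the failure probability is at most $\varepsilon/2$, where
$$\varepsilon=2G^2e^{-a\beta}.$$
If $\beta\ge C_0\log(2q)$ with $C_0$ large, then $\varepsilon\le e^{-a\beta/2}$. In particular, $\varepsilon$ can be made smaller than any given constant.

We next study the geometry of a set of possibly empty cells. A *path* in $V$ changes one coordinate by one at each step, without wrapping around. The following lemma is standard, and its proof is the parity argument of Timár (2013).

**Lemma 1.** *Let $I_1,\dots,I_p\subseteq V$ be at mutual maximum-norm distance at least 2. If for each $l$ the cells $u,v$ are joined by a path avoiding $I_l$, then they are joined by a path avoiding $\bigcup_l I_l$.*

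*Proof.* Let $O$ be the set of cells reachable from $u$ while avoiding the union. Partition the edges leaving $O$ into sets $E_l$, according to the set $I_l$ in which they end. A unit square of the grid contains an even number of edges leaving $O$, and it meets at most one $I_l$. Hence it contains an even number of edges of each $E_l$.

Any two paths from $u$ to $v$ differ, modulo 2, by a sum of unit squares. Some path uses no edge of $E_l$, so every path uses $E_l$ an even number of times. Summing over $l$ shows that $v\in O$. □

Call a set of cells *connected* if it is connected under the adjacency $|i-j|\le2$. At most $C^s$ connected sets of size $s$ contain a given cell. The connected components of a set $B\subseteq V$ are its *islands*.

For a connected set $I$ with $3|I|<m$, let $\operatorname{box}(I)$ be the smallest rectangular box in $V$ containing all cells within maximum-norm distance 1 of $I$. Its sides have at most $3|I|$ cells. If $3|I|\ge m$, put $\operatorname{box}(I)=V$. In both cases,
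$$|\operatorname{box}(I)|\le\min\{(3|I|)^d,\ 3m^{d-1}|I|\}. \tag{3.3}$$

We call $B$ *sparse* if the sizes of the boxes of its islands sum to less than $M/4$. In that case, let $H$ be the union of these boxes. The *zones* of $B$ are the components of $\{j:\delta(j,H)\le2\rho\}$ under the adjacency $\delta\le1$. If $B$ is not sparse, it has the single zone $V$. Let $D(i)$ be the zone containing $i$, with $D(i)=\emptyset$ if there is none. All zones can be found at cost $CM$.

Finally, a configuration is *admissible* for $B$ if every cell outside $B$ is occupied.

**Lemma 2.** *Let $\mathbf x$ be admissible for $B$.*

*(a) Suppose that $B$ is sparse, and that the cells of a possibly empty set $S$ are at mutual $\delta$-distance at least 3. Then $\mathbf x^S$ has a giant cluster, which contains all its points in cells outside $H$. For any other cluster of $\mathbf x^S$, all cells near it lie in a single zone.*

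*(b) The function $g$ at cell $i$ depends on $\mathbf x$ only through the contents of $D(i)$. If $D(i)=\emptyset$, then $g\equiv1$. Otherwise $g(\mathbf y)$ can be evaluated at cost*
$$Cq\Big(n(\mathbf y)+\sum_{j\in D(i)}\big(1+n(\mathbf x\cap Q_j)\big)\Big)^2.$$

*Proof.* (a) Distinct islands are at distance at least 3, so each cell of $S$ is within distance 1 of at most one island. Attach it to that island if there is one, and leave it as a singleton otherwise. This partitions $B\cup S$ into sets at mutual distance at least 2. Each set is a singleton from $S$ or lies in the box of an island. By sparseness, all sides of these boxes have fewer than $m$ cells.

The complement of such a box, or of a singleton, is path-connected. Indeed, it is a union of coordinate hyperplanes of $V$, with at least one in each direction, and hyperplanes in different directions intersect.

By Lemma 1, any two cells outside $H\cup S$ are joined by a path avoiding $B\cup S$. The cells on this path are occupied, so (C1) puts their points in one cluster. The $\delta$-balls of radius 1 around the cells of $S$ are disjoint, so $|S|\le M/9$. Since $|H|<M/4$, this cluster is giant.

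Any other cluster lies in cells of $H$. The last assertion now follows from (C2), because the $\delta$-ball of radius $2\rho$ around a cell of $H$ lies in one zone.

(b) If $B$ is not sparse, we compute all clusters directly. Otherwise apply (a) with $S=\{i\}$.

Suppose first that $\delta(i,H)>\rho$, as is the case when $D(i)=\emptyset$. A non-empty $\mathbf y$ is then linked to the giant cluster through a neighbouring cell, and it is linked to no other cluster. Thus $g(\mathbf y)=q/q=1=g(\emptyset)$.

If $\delta(i,H)\le\rho$, the $\delta$-ball of radius $\rho$ around $i$ lies in $D(i)$. From each point of $\mathbf x^i$ in that ball, follow links, stopping on reaching a cell outside $H$. This exploration stays in $D(i)$. It either shows that the point belongs to the giant cluster, or finds its entire cluster. The new cluster containing $\mathbf y$ is giant exactly when $\mathbf y$ is linked to the old giant cluster. This determines $g(\mathbf y)$ at the stated cost. □

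Now let $B$ be a random subset of $V$ satisfying
$$\Pr(S\subseteq B)\le\varepsilon^{|S|}\qquad\text{for all }S\subseteq V. \tag{3.4}$$
In the next two lemmas, $\varepsilon$ is sufficiently small in terms of $d$ and $K$.

**Lemma 3.** *Assume (3.4). Let $b>0$, and suppose that $0\le w(I)\le\min\{(3|I|)^d,b|I|\}$ for every connected set $I$. Then*
$$\Pr\Big(\sum_{I\text{ island of }B}w(I)\ge M/4\Big)\le\varepsilon^{M/(16b)}.$$

*Proof.* Put $\theta=\log(1/\varepsilon)/(2b)$, so that
$$e^{\theta w(I)}-1\le\theta w(I)\varepsilon^{-|I|/2}.$$
Expand the product of $1+(e^{\theta w(I)}-1)$ over the islands. Each term corresponds to a family of disjoint connected subsets of $B$. Hence (3.4) gives
$$Ee^{\theta\sum w(I)}\le\exp\Big(\sum_{I\text{ connected}}\varepsilon^{|I|}\big(e^{\theta w(I)}-1\big)\Big)\le\exp\Big(\theta M\sum_{s\ge1}(C\sqrt\varepsilon)^s(3s)^d\Big)\le e^{\theta M/8}.$$
Markov's inequality completes the proof. □

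In particular, (3.3) gives
$$\Pr(B\text{ is not sparse})\le\varepsilon^{m/48}. \tag{3.5}$$

Put $r=2\rho+2$. A *chain from $i$* is a non-empty sequence of disjoint connected sets $I_1,\dots,I_p$, with marked cells $o_l\in I_l$, such that
$$\delta(i,o_1)\le r|I_1|,\qquad \delta(o_l,o_{l+1})\le r(|I_l|+|I_{l+1}|).$$
Its *size* is $s=\sum_l|I_l|$, and its union has $\delta$-diameter at most $2rs$.

There are at most $C^s$ chains of size $s$ from a given cell. To see this, first choose the sizes of the sets, in at most $2^s$ ways. There are then at most $C^{|I_1|}$ choices for $o_1$, at most $C^{|I_l|+|I_{l+1}|}$ for $o_{l+1}$ given $o_l$, and at most $C^{|I_l|}$ for $I_l$ given $o_l$.

**Lemma 4.** *If $B$ is sparse and $j\in D(i)$, there is a chain of islands from $i$ of size at least $\delta(i,j)/(2r)$. Consequently, under (3.4),*
$$\Pr(j\in D(i))\le\varepsilon^{c(1+\delta(i,j))}.$$

*Proof.* Mark one cell $o(I)$ in each island $I$. Every cell of a zone is within $\delta$-distance $2|I|-1+2\rho\le r|I|-1$ of some $o(I)$. Follow a sequence of adjacent cells from $i$ to $j$ in their zone, record such an island at each step, and erase loops. This gives a chain from $i$ with $\delta(o_p,j)\le r|I_p|$. Its size $s$ therefore satisfies $\delta(i,j)\le2rs$.

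By (3.4) and (3.5), it follows that
$$\Pr(j\in D(i))\le\varepsilon^{m/48}+\sum_{s\ge\max\{1,\,\delta(i,j)/(2r)\}}(C\varepsilon)^s.$$
Since $1+\delta(i,j)\le m$, this proves the bound. □

## 4. Exact simulation

Let $F_1,F_2,\ldots$ be the random maps given by independent sweeps. They are numbered backwards in time, so $F_1$ is applied last. Let $B_t$ be the set of cells that fail in sweep $t$ or in sweep $t+1$, and let $D_t(i)$ be the corresponding zones. Each $B_t$ satisfies (3.4). Fix a configuration $\mathbf x^\circ$ with one point in each cell.

The algorithm has three steps.

1. Put $V_0=V$. Generating sweeps as needed, compute $V_t=\bigcup_{i\in V_{t-1}}D_t(i)$ for $t=1,2,\ldots$, up to $T=\min\{t:V_t=\emptyset\}$.
2. Compute $Z=F_1\circ\cdots\circ F_T(\mathbf x^\circ)$, evaluating $g$ as in Lemma 2.
3. Return $Z$ with probability $\xi(Z)$, given by (3.1). Otherwise start again with new randomness.

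**Theorem 1.** *Let $A$ be a $K$-regular window of size $L\ge1$ in dimension $d\ge2$. For every model (2.1), the algorithm terminates almost surely and its output has distribution $\mu$. If $\beta\ge C_0\log(2q)$, then*
$$\Pr(T>t)\le Me^{-c\beta t},\qquad t=1,2,\ldots, \tag{4.1}$$
*and the expected total cost, including that of finding the clusters of the output, is at most*
$$(2q)^CL^d(\beta+\log L). \tag{4.2}$$

*Proof.* Almost surely some $B_t$ is empty, and then $V_t=\emptyset$. Thus $T<\infty$.

Every output of $F_{t+1}$ is admissible for $B_t$, and this admissibility is preserved throughout sweep $t$. By Lemma 2(b), during that sweep the updates in a zone depend only on the current contents of that zone. The remaining updates do not depend on the configuration at all. Hence, if two configurations are admissible for $B_t$ and agree on $V_t$, their images under $F_t$ agree on $V_{t-1}$.

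Since $V_T=\emptyset$, induction shows that $F_1\circ\cdots\circ F_T$ is constant on configurations admissible for $B_T$. Therefore
$$F_1\circ\cdots\circ F_t(\mathbf x)=Z\qquad\text{for all }\mathbf x\text{ and all }t>T. \tag{4.3}$$
Take $\mathbf x$ to be an independent sample from $\mu^*$. For fixed $t$, the left side has law $\mu^*$, and it equals $Z$ with probability tending to one. So $Z$ has law $\mu^*$. By (3.1), step 3 produces a sample from $\mu$ after at most $q^2$ attempts on average.

Now suppose that $\beta\ge C_0\log(2q)$. Put $p_{ij}=\Pr(j\in D_t(i))$, which does not depend on $t$. Lemma 4 and the bound $\varepsilon\le e^{-a\beta/2}$ give, for $C_0$ large,
$$\max_i\sum_jp_{ij}^{1/4}\le e^{-c\beta}. \tag{4.4}$$
If $T>t$, there are cells $i_0,\dots,i_t$ with $i_s\in D_s(i_{s-1})$ for $1\le s\le t$. For a fixed sequence of cells, the events with odd $s$ are independent, and so are those with even $s$. The probability that all of them occur is at most the smaller of the two products, and hence at most $\prod_s p_{i_{s-1}i_s}^{1/2}$. Summing over sequences and using (4.4) proves (4.1).

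It remains to bound the cost. For sweep $t$, let $N_i$ be one plus the total number of proposals and proposed points at cell $i$ in sweeps $t$ and $t+1$. During sweep $t$, the cell never contains more than $N_i$ points. The moments of the geometric and Poisson distributions give $(EN_i^6)^{1/6}\le CG^2\beta$. By Lemma 2(b), the work on sweep $t$ in steps 1 and 2 is at most
$$\Xi_t=C\sum_iN_i+Cq\sum_iN_i\Big(\sum_{j\in D_t(i)}N_j\Big)^2.$$
Hölder's inequality yields
$$E\big[N_iN_jN_l\,\mathbf 1\{j,l\in D_t(i)\}\big]\le(CG^2\beta)^3p_{ij}^{1/4}p_{il}^{1/4}.$$
Together with (4.4), this gives $E\Xi_t\le CqG^6M\beta$.

The variable $\Xi_t$ depends only on sweeps $t$ and $t+1$. It is therefore independent of the event $\{T\ge t-1\}$, which depends only on sweeps $1,\dots,t-1$. By (4.1),
$$E\sum_{t\le T}\Xi_t\le E\Xi_1\sum_{t\ge1}\Pr(T\ge t-1)\le CqG^6M\beta\Big(1+\frac{\log M}{\beta}\Big).$$
Finally, $Z$ is admissible for $B_1$. Its clusters and $\xi(Z)$ can be found at cost $Cq\,\Xi_1$, using Lemma 2(a) with $S=\emptyset$ if $B_1$ is sparse, and direct computation otherwise. Wald's identity, applied to the successive attempts, now gives (4.2). □

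Assigning types to the clusters as described after (2.3) gives the following improvement of Theorem 3 of HLM.

**Corollary 1.** *Let $A$ be as in Theorem 1, and suppose that $\beta=\max_j\beta_j\ge C_0\log(2k)$. Then the $k$-type mixture (2.2) can be simulated exactly at expected cost at most $(2k)^CL^d(\beta+\log L)$. With $k=2$, the same holds for the attractive area-interaction process.*

For two types, this covers every $(\beta_1,\beta_2)$ outside a bounded square. The bound is uniform on and near the coexistence line.

We compare this with the algorithm of HLM. A sweep of their sampler replaces the first component $X$ by a Poisson process of rate $\beta_1$ with the points in $U_Y$ deleted, and then treats $Y$ in the same way. Two extreme states are run with common Poisson processes from earlier and earlier times, until they agree at time 0. By the monotone coupling in their Lemmas 2 and 3, all initial states then give the same result. Let $-\tau$ be the successful starting time.

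The next proof is a bottleneck argument of the kind familiar for the Ising model (Thomas 1989).

**Theorem 2.** *Let $A$ be as in Theorem 1, and let $\beta_1=\beta_2=\beta\ge C_0$. Then, for every integer $t\ge1$,*
$$\Pr(\tau\le t)\le t\exp(-c\beta L^{d-1}).$$

*Proof.* The superposition has law $\mu=\mu^*$ with $\varphi\equiv q=2$. We first bound the probability $p$ that it has no giant cluster. Let $B$ be its set of empty cells. By (3.2), a cell is empty with conditional probability at most $Ge^{-a\beta}\le\varepsilon$ given all other cells. Hence (3.4) holds.

For a connected set $I$, let $O(I)$ be a largest path-component of $V\setminus I$, taken to be empty if $I=V$. Put $w(I)=M-|O(I)|$. The complement of $\operatorname{box}(I)$ is empty or path-connected, so $w(I)\le(3|I|)^d$.

We also have $w(I)\le dm|I|$. To see this, join each ordered pair of cells by the path that adjusts the coordinates in order. A given cell lies on at most $dmM$ of these paths. For each starting cell, at least $w(I)$ of the paths meet $I$. Thus $Mw(I)\le dmM|I|$.

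By Lemma 1, the cells that belong to $O(I)$ for every island $I$ of $B$ are joined by paths of occupied cells. So there is a giant cluster whenever $\sum_I w(I)<M/4$. Lemma 3 gives
$$p\le\varepsilon^{m^{d-1}/(16d)}. \tag{4.5}$$

Say that type $j$ *rules* if there is a giant cluster of type $j$. In equilibrium, each type rules with probability $(1-p)/2\ge1/4$. A type can cease to rule only when it is itself resampled. The other component is unchanged at that moment, so the resulting state has no giant cluster.

Start the sampler from equilibrium conditioned on type $j$ ruling. After every half-sweep, its law is at most four times the equilibrium law. The probability that type $j$ ceases to rule within $t$ sweeps is therefore at most $4tp$.

Run these two chains, for $j=1,2$, from time $-t$ with the Poisson processes of the algorithm. If $\tau\le t$, they agree at time 0, so one of the types has ceased to rule. Thus $\Pr(\tau\le t)\le8tp$, and (4.5) completes the proof. □

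## 5. The Swendsen–Wang type algorithm

Let $\mu$ be the continuum random-cluster model with $0<\gamma<1$. Put $q=1/\gamma$, so that $\mu^*=\mu$. The case $\gamma=1/k$ is the superposition of the symmetric $k$-type mixture.

An iteration of the algorithm of HLM and of Chayes and Machta (1998) starts from a configuration $Z$ and colours each cluster red independently with probability $\gamma$. It keeps the set $Y$ of points that are not red, and replaces the red points by a Poisson process of rate $\beta$ on $A\setminus U_Y$.

If $Z$ has law $\mu$, the red points and $Y$ have joint density proportional to
$$\beta^{n(\mathbf x)+n(\mathbf y)}(q-1)^{|\mathcal C(\mathbf y)|}\,\mathbf 1\{\mathbf x\cap U_{\mathbf y}=\emptyset\}.$$
The replacement is therefore a draw from the conditional law given $Y$. It follows that the transition operator $P$ is self-adjoint and positive semidefinite on $L^2(\mu)$, with Dirichlet form
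$$\mathcal E_P(h)=\langle h,h-Ph\rangle=E\operatorname{Var}(h(Z)\mid Y).$$
The *relaxation time* is the least constant $t_{\rm rel}$ such that $\operatorname{Var}_\mu h\le t_{\rm rel}\,\mathcal E_P(h)$ for all $h\in L^2(\mu)$. In equilibrium, the autocorrelation of any such statistic after $t$ iterations is at most $e^{-t/t_{\rm rel}}$.

We shall compare $P$ with simultaneous updates of well-separated cells, a strategy used for lattice models by Blanca *et al.* (2019). We need a version of an inequality for products of projections; compare Gao (2015).

**Lemma 5.** *Let $P_1,\dots,P_N$ be self-adjoint, positive semidefinite Markov operators on $L^2(\mu)$. Suppose that running them in succession, from any state, gives a law within total variation distance $1/16$ of $\mu$. Then $\operatorname{Var}_\mu h\le4\sum_l\mathcal E_{P_l}(h)$.*

*Proof.* Let $\Pi=P_1\cdots P_N$. The operator $h\mapsto\Pi h-\mu(h)$ has norm at most $1/8$ on $L^\infty$ and at most 2 on $L^1$. By interpolation, its norm on $L^2$ is at most $1/2$.

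Let $\mu(h)=0$, and put $h_N=h$ and $h_{l-1}=P_lh_l$. The spectrum of $P_l$ lies in $[0,1]$, so $\mathcal E_{P_l}(h_l)\le\|h_l\|^2-\|h_{l-1}\|^2$. The Cauchy–Schwarz inequality and telescoping give
$$\tfrac12\|h\|^2\le\langle h,h-\Pi h\rangle=\sum_l\langle h,h_l-P_lh_l\rangle\le\Big(\sum_l\mathcal E_{P_l}(h)\Big)^{1/2}\|h\|.\qquad\square$$

Let $S$ be a set of cells at mutual $\delta$-distance greater than $\rho$. We define two kernels.

The kernel $P_S$ colours the clusters as above. It then resamples from $\pi_i$, independently, each cell $i\in S$ for which all nearby clusters are red. Whatever the current state, a given cell of $S$ is resampled with probability at least $\gamma^\kappa=1/G$.

Call $\mathbf x$ *$S$-separated* if $\mathbf x^S$ has a giant cluster and no other cluster of $\mathbf x^S$ is near two cells of $S$. If $\mathbf x$ is $S$-separated, the kernel $\tilde P_S$ resamples the contents of $S$ from their conditional law given $\mathbf x^S$. Otherwise it does nothing. Separation depends only on $\mathbf x^S$, so $\tilde P_S$ is an orthogonal projection.

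**Lemma 6.** *The operator $P_S$ is self-adjoint and positive semidefinite, and*
$$\mathcal E_{P_S}\le\mathcal E_P,\qquad \mathcal E_{\tilde P_S}\le qG^2\,\mathcal E_P.$$
*From an $S$-separated state, $\tilde P_S$ can be carried out by applying the update of Section 3 to each cell of $S$ in turn.*

*Proof.* The cells resampled by $P_S$ are those cells of $S$ that miss $U_Y$. Let $\mathcal F$ be generated by $Y$ and by the points outside these cells. Then $P_S$ redraws $Z$ given $\mathcal F$. Hence it is self-adjoint and positive semidefinite, and
$$\mathcal E_{P_S}(h)=E\operatorname{Var}(h(Z)\mid\mathcal F)\le\mathcal E_P(h).$$

Now condition on $Z^S$, and suppose that $Z$ is $S$-separated. For $\mathbf y\subset Q_i$, let $c_i(\mathbf y)\le\kappa$ be the number of non-giant clusters of $Z^S\cup\mathbf y$ near $Q_i$. By separation, the number of clusters of $Z$ is a constant plus $\sum_{i\in S}c_i(Z\cap Q_i)$. The contents of the cells of $S$ are therefore independent, with laws $\nu_i\propto q^{c_i}\pi_i$. This proves the last assertion.

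The giant cluster is red with probability $\gamma$, independently of $Z$. On this event, $P_S$ acts as a product of single-cell kernels. The kernel at $i$ replaces $\mathbf y$ by a draw from $\pi_i$ with probability $q^{-c_i(\mathbf y)}$, and otherwise keeps it. This kernel is reversible for $\nu_i$, and it dominates $G^{-1}\pi_i\ge G^{-2}\nu_i$. Its norm on mean-zero functions is thus at most $1-G^{-2}$, and the same is true of the product kernel.

Write $\mathcal E_{P_S}(h)=\frac12E(h(Z)-h(Z'))^2$, where $Z'$ is the next state. Restricting this expectation to separated states with a red giant cluster gives
$$\mathcal E_{P_S}(h)\ge\gamma G^{-2}E\big[\mathbf 1\{Z\text{ is }S\text{-separated}\}\operatorname{Var}(h(Z)\mid Z^S)\big]=\gamma G^{-2}\mathcal E_{\tilde P_S}(h).\qquad\square$$

**Theorem 3.** *Let $A$ be a $K$-regular window of size $L\ge1$ in dimension $d\ge2$. If $0<\gamma<1$ and $\beta\ge C_0\log(2/\gamma)$, then the Swendsen–Wang type algorithm satisfies*
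$$t_{\rm rel}\le(2/\gamma)^C(1+\log L)^{d+1}.$$

*Proof.* Put $s_0=\lceil\log M\rceil\ge3$ and $\ell=4rs_0$. By greedy colouring, partition $V$ into at most $(2\ell+1)^d$ classes, each consisting of cells at mutual $\delta$-distance greater than $\ell$. Order the cells in a sweep class by class. Let $\eta>0$ be a small constant depending only on $d$ and $K$, and take $C_0$ large enough that $\varepsilon\le\eta$.

We apply Lemma 5 to the following two stages.

1. For each class $S$ in turn, apply $P_S$ a total of $t_0=\lceil G\log(1/\eta)\rceil$ times.
2. Perform $s_0$ rounds, each of which applies $\tilde P_S$ to every class in turn.

Fix any initial state, and consider a cell during the turn of its class in stage 1. Conditionally on the earlier turns, let $e_t$ be the probability that it is empty after $t$ applications of $P_S$. Then
$$e_{t+1}\le(1-G^{-1})e_t+e^{-a\beta},$$
so $e_{t_0}\le\eta+\varepsilon$. Later turns do not change this cell.

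Realize stage 2 with the randomness of sweeps $s_0,s_0-1,\dots,1$ of Section 4, skipping a class $S$ whenever the current state is not $S$-separated. This is valid by Lemma 6. Let $B'$ be the set of cells that are empty after stage 1 or fail in sweep $s_0$. The cells of a set $I$ of $\delta$-diameter at most $\ell$ lie in different classes. For every such set, successive conditioning gives
$$\Pr(I\subseteq B')\le(3\eta)^{|I|}. \tag{5.1}$$

Call a set of cells *tame* if it is sparse and contains no chain of size between $s_0$ and $2s_0$. Such chains have diameter at most $\ell$. By (3.4) and (5.1), the probability that one of $B',B_{s_0-1},\dots,B_1$ contains such a chain is at most
$$s_0M\sum_{s\ge s_0}(C\eta)^s. \tag{5.2}$$
By (3.5), the probability that one of $B_{s_0-1},\dots,B_1$ is not sparse is at most $s_0\varepsilon^{m/48}$.

If $B'$ contains no such chain, all its islands have fewer than $s_0$ cells, because a connected set of $s_0$ cells is itself a chain. By (3.3), (5.1) and Markov's inequality, the probability that this holds and $B'$ is not sparse is at most
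$$4\sum_{s\ge1}(C\eta)^s(3s)^d. \tag{5.3}$$
Finally, (4.1) gives $\Pr(T\ge s_0)\le Me^{-c\beta(s_0-1)}$.

Since $M\le e^{s_0}$ and $s_0\le1+d\log m$, we can choose $\eta$ small, and then $C_0$ large, so that these four bounds sum to at most $1/16$ for every $L$. Thus, with probability at least $15/16$, all of $B',B_{s_0-1},\dots,B_1$ are tame and $T<s_0$.

We claim that no class is skipped on this event. In a tame set, every island has fewer than $s_0$ cells. Every chain of islands then has size less than $s_0$, since otherwise an initial segment would have size between $s_0$ and $2s_0$. By Lemma 4, every zone has $\delta$-diameter at most $\ell$, and so contains at most one cell of each class. As long as no class has been skipped, the state is admissible for $B'$ during the first round, and for $B_t$ during the round that uses sweep $t<s_0$. Lemma 2(a) shows that the state is $S$-separated for the next class $S$. The claim follows by induction.

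On this event, stage 2 therefore applies $F_1\circ\cdots\circ F_{s_0}$. By (4.3), its result is the configuration $Z$ of Section 4, which has law $\mu$. So the hypothesis of Lemma 5 holds. Lemmas 5 and 6 give
$$\operatorname{Var}_\mu h\le4(2\ell+1)^d\big(t_0+s_0qG^2\big)\,\mathcal E_P(h),$$
which is the required bound. □

Theorem 3 concerns the relaxation time. It does not give a polylogarithmic bound on the total variation mixing time from an arbitrary state. However, Theorem 1 supplies an exact starting configuration under the same assumptions, so the chain can be run in equilibrium from its first iteration.
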